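# Statistical Indistinguishability of Learning Algorithms on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

If a learning rule has nearly the same output distribution on independent samples, can shared random bits make it return the same output? Kalavasis, Karbasi, Moran and Velegkas proved this for countable domains and asked about general ones. We show that on every domain, an $n$-sample $\rho$-TV indistinguishable rule with standard Borel outputs has a $2n$-sample $12\rho$-replicable implementation. The implementation is measurable under each data distribution. It cannot always be Borel: we give a task that is solvable with TV indistinguishability and with differential privacy, but by no Borel replicable algorithm. We also show that a $\rho$-TV indistinguishable weak learner with failure probability $\beta$ implies private learnability exactly when $\rho+\beta\le1$. Finally, we give amplification and boosting algorithms for arbitrary domains.

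## 1 Introduction

Two groups that apply one method to independent data would like to reach the same conclusion. One may ask that their outputs be close in distribution, or that they be identical when the groups share their random bits. Kalavasis, Karbasi, Moran and Velegkas [KKMV23] showed that on countable domains these requirements are equivalent, and that in PAC learning both are equivalent to differential privacy.

They left four open problems. The first three ask whether the equivalence with replicability, the equivalence with privacy, and boosting extend to general spaces. The fourth asks for the weakest condition that characterizes TV indistinguishable learnability. We address all four.

Examples come from an arbitrary measurable space $\mathcal Z$. Outputs lie in a standard Borel space $\mathcal Y$, so each can be described by a real number. This is our only standing assumption, and it makes TV distances and equality of outputs measurable. An $n$-sample *rule* $A$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal Y$.

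A *task* is a family of distributions $\mathcal D$ on $\mathcal Z$, called instances, each with a Borel set $G_{\mathcal D}$ of correct outputs. Failure probabilities are taken over both the sample and the output.

In binary classification, $\mathcal Z=\mathcal X\times\{0,1\}$ and outputs describe classifiers $h$, with $(h,x)\mapsto h(x)$ measurable. A learner for a class $\mathcal H$ is *$(\alpha,\beta)$-accurate* if, on every realizable distribution, its error exceeds $\alpha$ with probability at most $\beta$.

**Indistinguishability.** The first notion concerns only the output distributions.

**Definition 1 (TV Indistinguishability [KKMV23]).** A rule $A$ is $\rho$-TV indistinguishable if $\mathbf E\,d_{\rm TV}(A(S),A(S'))\le\rho$ for every $\mathcal D$ and independent $S,S'\sim\mathcal D^n$.

**Replicability.** An *algorithm* is a map $A'(S,r)$, where $r$ is uniform in $\mathcal R=\{0,1\}^{\mathbb N}$, such that each $A'(S,\cdot)$ is measurable and their laws form a rule. It is *Borel* if it is jointly measurable in $(S,r)$. It is *admissible* if, for every $\mathcal D$, it is jointly measurable after a $\mathcal D^n$-null set of samples is removed. Admissibility ensures that the following probability exists, and it allows us to condition on the seed.

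**Definition 2 (Replicability [ILPS22]).** An admissible algorithm $A'$ is $\rho$-replicable if $\Pr_{S,S',r}[A'(S,r)\ne A'(S',r)]\le\rho$ for every $\mathcal D$.

**Differential Privacy.** The third notion compares neighboring samples.

**Definition 3 (Differential Privacy [DKM+06]).** A rule $A$ is $(\varepsilon,\delta)$-DP if $A(S)(E)\le e^\varepsilon A(S')(E)+\delta$ for all Borel $E$ and all $S,S'$ that differ in one example.

### 1.1 The Overlap of a Learning Rule

Write $P\wedge Q$ for the largest measure below both $P$ and $Q$. Our reductions depend on stability and accuracy through one quantity.

**Definition 4 (Overlap).** The overlap of $A$ on an instance $\mathcal D$ is $\mathbf E\,[(A(S)\wedge A(S'))(G_{\mathcal D})]$.

We have $(P\wedge Q)(G)\ge P(G)-d_{\rm TV}(P,Q)$. So a $\rho$-TV indistinguishable rule with failure probability $\beta$ has overlap at least $1-\rho-\beta$.

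### 1.2 Summary of Contributions

- In Section 2, we prove that TV indistinguishability implies replicability for every rule on every domain, with no dominating measure (Theorem 1). For rules with discrete output distributions, the implementation is Borel and needs no extra samples (Theorem 2). For Borel algorithms in general the implication is false, even if one may change the rule and use any number of samples (Theorem 3).

- In Section 3, we widen the range in which a weak TV indistinguishable learner yields a private one. The range in [KKMV23] is $\beta<\frac{1-\rho}{1+\rho}$. We obtain $\beta\le1-\rho$, which is best possible (Theorem 6). The sample overhead is polynomial whenever $\beta<1-\rho$.

- In Section 4, we amplify indistinguishability to any $\rho'$ with overhead $O(1/\rho'^2)$, and we boost accuracy, on arbitrary domains. As a consequence we sharpen the composition theorem of [BBE+26].

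All of our results are information-theoretic.

### 1.3 Related Work

Theorem 2 of [KKMV23] turns a $\rho$-TV indistinguishable rule into an equivalent $\frac{2\rho}{1+\rho}$-replicable algorithm, provided that one measure dominates the distributions $A(S)$. This holds on countable domains. The proof uses the Poisson coupling of Angel and Spinka [AS19], on which we also build.

Following [GKM21], Bun et al. [BGH+23] relate privacy and replicability for tasks with finitely many outputs. Their overhead is near-quadratic, and they show that this is essentially necessary. The known implications and their domain restrictions are collected in [MSS23].

**Couplings without a dominating measure.** The closest work is that of Afzali et al. [AAB+26]. They use Kolmogorov's extension theorem to couple all distributions on a standard Borel space, and they apply this to private aggregation.

Inserting their coupling into the argument of [KKMV23] removes countability from the implication to privacy, in the original parameter range. We do not claim that removal as new. Our contribution to that implication is the optimal range and a better sample bound.

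Their coupling also bounds the iterated integral $\mathbf E_{S,S'}\Pr_r[\text{the outputs differ}]$ by $2\rho$. It does not give an algorithm in the sense of Definition 2. Its seed has one coordinate for every distribution, and its output need not be jointly measurable even for a single $\mathcal D$ (Remark 1).

**Amplification and composition.** Amplification procedures based on heavy hitters appear in [ILPS22, KKMV23, HM25]. Banihashem et al. [BBE+26] compose replicable algorithms by passing through perfect generalization. We work with Hellinger distance instead.

## 2 TV Indistinguishability and Replicability

A shared seed couples two executions, so replicability implies TV indistinguishability [KKMV23, Theorem 1]. Our main result is the converse.

**Theorem 1 (TV Indistinguishability $\Rightarrow$ Replicability).** *Let $A$ be an $n$-sample $\rho$-TV indistinguishable rule on an arbitrary domain. Let $k\ge1$ and $\rho_k=(1+2/k)\rho$. There is an admissible algorithm $A'$, whose input consists of $k+1$ samples of size $n$, such that:*

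1. *$A'(S_0,\dots,S_k,\cdot)$ has law exactly $A(S_0)$ for every input;*
2. *$A'$ is $\frac{4\rho_k}{1+\rho_k}$-replicable.*

*In particular, $2n$ examples give $12\rho$-replicability. If the seed may come from an arbitrary probability space, the constant $4$ can be replaced by $2$.*

The last bound tends to the value $\frac{2\rho}{1+\rho}$ of the countable case as $k$ grows.

**Proof Sketch of Theorem 1.** We decompose all distributions along a maximal family of mutually singular measures. This family is usually uncountable. For a fixed $\mathcal D$, however, the part of $A(S_0)$ that it shares with $A(S_1),\dots,A(S_k)$ almost surely involves only a fixed countable subfamily. We coordinate the two executions on this shared part and sample the rest without coordination. Relabeling the components by rational numbers lets one random string serve the whole family. The full proof is in Appendix B.2.

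The same relabeling gives an explicit algorithm for discrete rules, even when the union of their supports is uncountable.

**Theorem 2 (Discrete Rules).** *Let $A$ be an $n$-sample $\rho$-TV indistinguishable rule such that each $A(S)$ is concentrated on a countable set, which may depend on $S$. Then $A$ has an $n$-sample Borel implementation that is $\frac{4\rho}{1+\rho}$-replicable.*

The proof of Theorem 1 uses Zorn's lemma. The next result shows that no Borel construction can replace it.

**Theorem 3 (TV Indistinguishability $\not\Rightarrow$ Borel Replicability).** *There is a task with $\mathcal Z=\mathcal Y=\mathbb R^{\mathbb N}$ such that, for all $\rho,\beta,\varepsilon,\delta\in(0,1)$:*

1. *It is solved with failure probability $\beta$ by a $\rho$-TV indistinguishable rule using $O(\rho^{-2}+\log(1/\beta))$ examples, and by an $(\varepsilon,\delta)$-DP rule using $O(\varepsilon^{-1}\log(2/(\beta\delta)))$ examples.*
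2. *If $\rho+\beta<1$, then no $\rho$-replicable Borel algorithm solves it with failure probability $\beta$, whatever its sample size and seed space.*

Every rule has some Borel implementation. Thus, among Borel algorithms, privacy does not imply replicability.

**Proof Sketch of Theorem 3.** The data lie in a small $\ell_2$-ball around an unknown $\theta\in\mathbb R^{\mathbb N}$. The goal is to estimate $\theta$ with mean squared error at most one per coordinate. Adding Gaussian noise to an example does this stably.

For a Borel algorithm, shifting a distant coordinate by $\tau$ destroys an $\Omega(\tau)$ fraction of the remaining agreement probability. These losses accumulate like an $\ell_1$ norm, so shifts of arbitrarily small $\ell_2$ norm destroy nearly all agreement. A Baire category argument turns this into a hard instance. The full proof is in Appendix B.4.

**Corollary 1.** *For all $\rho,\rho'\in(0,1)$, there is a $\rho$-TV indistinguishable classification rule on $\mathcal X=[0,1]$ with no $\rho'$-replicable Borel implementation, even if extra examples are allowed.*

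*Proof.* Take the rule of Theorem 3 with $\beta<1-\rho'$, and ignore the labels. Use Borel isomorphisms to identify its inputs with $\mathcal X$ and its outputs with the classifiers that vanish off the rationals. ∎

**Remark 1 (Couplings and Algorithms).** Let $A(x)=(1-\rho)\delta_0+\rho\delta_x$, with $0<\rho<1$ and $x$ uniform in $(0,1]$. Couple these distributions so that every finite subfamily has the Poisson coupling, as in [AAB+26]. Any two of the events "the output on $x$ is $0$" then differ with the same positive probability. The sections of a jointly measurable set lie in a countably generated $\sigma$-algebra, so they form a separable subset of $L^1$. Hence no version of this coupling is admissible.

## 3 TV Indistinguishability and Differential Privacy

Any positive overlap is enough to obtain a private learner.

**Theorem 4 (Overlap $\Rightarrow$ $(\varepsilon,\delta)$-DP).** *Let $A$ be an $n$-sample rule with overlap at least $\gamma>0$ on every instance of a task. Let $\varepsilon,\delta,\alpha',\beta'\in(0,1)$.*

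1. *If $A$ fails with probability at most $\beta$, then some $(\varepsilon,\delta)$-DP rule fails with probability at most $\beta'+16\beta/\gamma^2$ and uses $O\big(\frac n{\gamma\varepsilon}\log\frac2{\gamma\beta'\delta}\big)$ examples.*
2. *If the task is classification with error at most $\alpha$, then some $(\varepsilon,\delta)$-DP learner is $(\alpha+\alpha',\beta')$-accurate and has sample size*
$$O\left(\frac n{\gamma\varepsilon}\log\frac2{\gamma\beta'\delta}+\Big(\frac1{\alpha'^2}+\frac1{\varepsilon\alpha'}\Big)\log\frac2{\gamma\beta'}\right).$$

For constant $\gamma$, the coefficient of $n$ involves the sum of $\log(1/\beta')$ and $\log(1/\delta)$. In [KKMV23] it involves their product.

**Proof Sketch of Theorem 4.** We run $A$ on disjoint blocks and consider the points below the graphs of the resulting densities. We sample such a point with weight exponential in the number of graphs above it. This is a continuous relative of the exponential and choosing mechanisms [MT07, BNS13]. The full proof is in Appendix C.1.

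In the other direction, subsampling suffices.

**Theorem 5 ($(\varepsilon,\delta)$-DP $\Rightarrow$ TV Indistinguishability).** *Let $A$ be an $n$-sample $(\varepsilon,\delta)$-DP rule with $\varepsilon\le1$. The rule that runs $A$ on $n$ out of $N\ge n$ examples, drawn without replacement, is $\sqrt{n^2\varepsilon^2/N+2n\delta}$-TV indistinguishable.*

Together with Theorem 1, this turns any such rule with $\delta\le c\rho^2/n$ into a $\rho$-replicable algorithm, where $c$ is an absolute constant. The algorithm has the same failure probability and uses $O(n+n^2\varepsilon^2/\rho^2)$ examples.

**Theorem 6 (The Exact Threshold).** *Let $\alpha\in(0,1/2)$ and $\rho,\beta\in(0,1)$. If $\rho+\beta\le1$, the following are equivalent for every class $\mathcal H$ on every domain:*

1. *$\mathcal H$ has an $(\alpha,\beta)$-accurate $\rho$-TV indistinguishable learner.*
2. *$\mathcal H$ has TV indistinguishable learners for all accuracy and stability parameters.*
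3. *$\mathcal H$ has replicable learners for all accuracy and stability parameters.*
4. *$\mathcal H$ has DP learners for all accuracy and privacy parameters, with sample size polynomial in $\log(1/\delta)$.*

*These conditions imply that $\mathcal H$ has finite Littlestone dimension. If $\rho+\beta<1$, the reductions have polynomial sample overhead. If $\rho+\beta>1$, then condition 1 holds for a class of infinite Littlestone dimension.*

This settles the range of $\beta$ left open in [KKMV23, Section 4]. The proof is in Appendix C.3.

## 4 Amplifying and Boosting on Arbitrary Domains

Let $d_{\rm H}^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, so that $d_{\rm TV}\le d_{\rm H}$. We amplify by averaging square roots of densities. In the next theorem the measures $A(S)$ may have total mass less than one.

**Theorem 7 (Indistinguishability Amplification).** *Let $A$ be an $n$-sample rule, let $\gamma\in(0,1]$, and let $k$ be even. There is a $kn$-sample rule $B$ such that, for every $\mathcal D$,*
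$$\mathbf E\,d_{\rm H}^2(B(S),B(S'))\le\frac{16}{\gamma k}.$$
*In particular, $B$ is $4/\sqrt{\gamma k}$-TV indistinguishable. On any instance where $A$ has overlap at least $\gamma$ and expected incorrect mass at most $\beta$, the rule $B$ fails with probability at most $e^{-\gamma k/16}+2\beta/\gamma$.*

The rate $k^{-1/2}$ is optimal, by Theorem 1 and the lower bound for the coin problem in [ILPS22].

**Corollary 2 (Composition).** *Suppose that $m$ tasks on the same data have $n_j$-sample $\rho_j$-TV indistinguishable rules with failure probabilities $\beta_j$, where $\rho_j+\beta_j\le1/2$. For all $\rho,\beta'\in(0,1)$, one $\rho$-replicable algorithm solves all the tasks with failure probability at most $\beta'+4\sum_j\beta_j$. It uses $O\big((\rho^{-2}+\log(1/\beta'))\sum_jn_j\big)$ examples.*

For finite output spaces and $\beta_j\le\beta_0$, Theorem 1 of [BBE+26] uses $\rho^{-2}\sum_jn_j\cdot\operatorname{polylog}\frac m{\rho\beta_0}$ examples and has failure probability $O(m\sqrt{\beta_0}\log\frac m{\rho\beta_0})$. Taking $\beta'=\beta_0$ improves both bounds.

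**Theorem 8 (Accuracy Boosting).** *Suppose an $n$-sample learner for $\mathcal H$ has overlap at least $\gamma>0$ on the hypotheses of error at most $1/2-2\zeta$, for every realizable distribution, where $\zeta>0$. For all $\alpha',\beta',\rho'\in(0,1)$, there is an $(\alpha',\beta')$-accurate $\rho'$-TV indistinguishable learner with sample size $n\cdot\operatorname{poly}(1/\gamma,1/\zeta,1/\alpha',1/\rho',\log(1/\beta'))$.*

Thus a class is learnable with TV indistinguishability if and only if some learner has overlap bounded away from zero at some error level below $1/2$. The proofs for this section are in Appendix D.

## 5 Conclusion

TV indistinguishability and replicability are equivalent on arbitrary domains for admissible algorithms, and they are not equivalent for Borel algorithms. We leave three questions open.

1. Are the extra examples in Theorem 1 necessary?
2. The task in Theorem 3 is not a PAC problem. Does every TV indistinguishable PAC learner yield a Borel replicable one with polynomial overhead?
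3. When $\rho+\beta=1$, our overhead in Theorem 6 is exponential in $n$. Is this necessary?

## A Preliminaries

We use two standard facts about kernels from a measurable space to a standard Borel space.

- **(F1)** For finite kernels $K,L$, the density of the $L(T)$-absolutely continuous part of $K(T)$ can be chosen jointly measurable in $T$ and the output [Kal17, Chapter 1].
- **(F2)** For a Markov kernel $K$, there is a jointly measurable $\Gamma(T,s)$ whose law, for $s$ uniform in $[0,1]$, is $K(T)$ [Kal02, Lemma 3.22].

Let $P_1,\dots,P_k$ have densities $p_j$ with respect to $\mu$, and let $F$ be Borel and positively homogeneous of degree one. Then the measure $F(p_1,\dots,p_k)\mu$ does not depend on $\mu$. If the $P_j$ are kernels, taking $\mu=\sum_jP_j$ in (F1) shows that this measure depends measurably on the input. All combinations of densities below are of this kind.

**Lemma 1 (Empirical Overlap).** *Let $A$ have total mass at most one and overlap at least $\gamma$ on $\mathcal D$. Let $k$ be even, let $P_j=A(S_j)$ for independent $S_1,\dots,S_k\sim\mathcal D^n$, and put*
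$$U=\frac1{k(k-1)}\sum_{i\ne j}(P_i\wedge P_j)(G_{\mathcal D}).$$
*Then $\Pr[U<\gamma/2]\le e^{-\gamma k/16}$.*

*Proof.* We use the argument of [Hoe63]. For each perfect matching of $[k]$, the average over matched pairs is a mean of $k/2$ independent $[0,1]$-valued variables, each with expectation at least $\gamma$. The variable $U$ is the average of these means. By Jensen's inequality, its moment generating function is at most that of one such mean. The multiplicative Chernoff bound gives the claim. ∎

## B TV Indistinguishability and Replicability

### B.1 Correlated Sampling with Real Indices

Give $\mathcal W=[0,1]\times(0,\infty)$ the Lebesgue measure. A *region* is a set $R\subseteq\mathbb R\times\mathcal W$ whose slices $R_i=\{w:(i,w)\in R\}$ are Borel and are empty for all but countably many indices $i$. Its size is $|R|=\sum_i\mathrm{Leb}(R_i)$.

**Lemma 2.** *There is a map $\sigma(R,r)$, defined for regions of size one and $r\in\mathcal R$, with the following properties.*

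*(a) $\sigma(R,r)$ is uniformly distributed in $R$.*

*(b) If $K\subseteq R\cap R'$ is a region of size $1-d$, then*
$$\Pr_r[\sigma(R,r)=\sigma(R',r)\in K]\ge1-\frac{4d}{1+d}.$$

*(c) Suppose that measurable functions $i_1(T),i_2(T),\dots$ list all indices of the non-null slices of $R(T)$, and that each set $\{(T,w):(i_j(T),w)\in R(T)\}$ is measurable. Then $\sigma(R(T),r)$ is jointly measurable.*

*With a larger seed space, one can have (a), have (b) with $2$ in place of $4$, and have (c) for constant functions $i_j$.*

*Proof.* Fix an enumeration of $\mathbb Q$. For a finite $L\subset\mathbb R$ and $i\in L$, let $i^-$ be the predecessor of $i$ in $L$, or $-\infty$ if there is none. Define the *label* $\ell_L(i)$ as the first rational in $(i^-,i]$. These intervals are disjoint, so $\ell_L$ is injective.

Inserting an element into $L$ either adds an interval on the right or splits one interval in two. In the second case, one of the two parts keeps the old label. So no label disappears, and at most one old element changes its label. By building $L\cup L'$ from each of $L,L'$, and building each of $L,L'$ from $L\cap L'$, we obtain
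$$\#\big(\ell_L(L)\cup\ell_{L'}(L')\big)\le\#(L\cup L'),\qquad \#\{i\in L\cap L':\ell_L(i)\ne\ell_{L'}(i)\}\le\#(L\triangle L').\tag{1}$$

Given $R$, discard its null slices and put $L_w=\{i:(i,w)\in R\}$. Since $\int\#L_w\,dw=1$, we may also discard the null set of $w$ for which $L_w$ is infinite. Define
$$\Phi_R(i,w)=(\ell_{L_w}(i),w)\in\mathbb Q\times\mathcal W.$$
This map is injective. It preserves size, because on each of countably many Borel pieces it only renames the index.

Use $r$ to generate a Poisson process on $\mathbb Q\times\mathcal W\times(0,\infty)$ with intensity $\text{counting}\times\mathrm{Leb}\times\mathrm{Leb}$. The last coordinate is time. Let $\sigma(R,r)$ be the preimage under $\Phi_R$ of the earliest point that falls in $\Phi_R(R)$. On the null event that there is no unique earliest point, return a fixed default value. The earliest point in a set of finite positive size is uniform in that set, which proves (a).

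For (b), note that $|R\cup R'|\le1+d$ and $|R\triangle R'|\le2d$. Let $K_0$ be the part of $K$ where $\Phi_R=\Phi_{R'}$. Integrating (1) over $w$ gives
$$|\Phi_R(R)\cup\Phi_{R'}(R')|\le1+d,\qquad |K_0|\ge1-3d.$$
If the earliest point of this union lies in $\Phi_R(K_0)$, both calls return the same point of $K$. This happens with probability at least $\frac{1-3d}{1+d}$.

For (c), the measures of the slices are measurable in $T$ by Fubini's theorem. The labels and the earliest point are then determined by countably many measurable comparisons.

For the last statement, let the seed consist of independent Poisson processes on $\{i\}\times\mathcal W\times(0,\infty)$, one for each real $i$, and do not relabel. The probability in (b) is then at least $|K|/|R\cup R'|\ge\frac{1-d}{1+d}$. With constant $i_j$, only a fixed countable set of processes is used, which gives (c). ∎

### B.2 The Proof of Theorem 1

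**Decomposition.** We use the classical decomposition of [Kak41]. By Zorn's lemma, there is a maximal family $\{\mu_i\}_{i\in I}$ of mutually singular probability measures on $\mathcal Y$. There are at most continuum many Borel probability measures on $\mathcal Y$, so we may take $I\subseteq(0,\infty)$.

For a probability measure $Q$, let $Q_i$ be its $\mu_i$-absolutely continuous part. The $Q_i$ are mutually singular and lie below $Q$. Hence only countably many are nonzero, and $\sum_iQ_i\le Q$. The difference $Q-\sum_iQ_i$ is singular to every $\mu_i$, so it vanishes by maximality.

For each $i$, use (F1) to fix a jointly measurable $\mu_i$-density $f_i(S,y)$ of $A(S)_i$. Let $m_i(S)$ be the mass of $A(S)_i$, and set $f_i(S,\cdot)=0$ when $m_i(S)=0$. Fix also a Borel map $g_i:[0,1]\to\mathcal Y$ with law $\mu_i$. Define
$$R(S)=\{(i,s,u):0<u<f_i(S,g_i(s))\},\qquad g(i,s,u)=g_i(s).$$
Then $R(S)$ is a region of size one, and $g$ maps its uniform distribution to $A(S)$. Mutual singularity gives
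$$|R(S)\setminus R(S')|=d_{\rm TV}(A(S),A(S')).$$
More generally, the size of any set formed from finitely many $R(S_j)$ by unions, intersections and differences is the integral of a homogeneous function of densities. By Appendix A, it is measurable in the samples.

**The algorithm.** On input $T=(S_0,\dots,S_k)$, define the *core*
$$C(T)=R(S_0)\cap\bigcup_{j=1}^kR(S_j).$$
The map $g$ sends the size measure on $C(T)$ to $A(S_0)\wedge\bigvee_{j\ge1}A(S_j)$. Let $M(T)$ be $A(S_0)$ minus this measure. It is a kernel with mass $e(T)=1-|C(T)|$. By (F2), choose a jointly measurable $\Gamma(T,s)$ whose law is $M(T)/e(T)$ whenever $e(T)>0$.

The algorithm applies $\sigma(\cdot,r)$ to the region
$$C(T)\cup\big(\{0\}\times[0,1]\times(0,e(T))\big)$$
and obtains a point $(i,s,u)$. It outputs $g_i(s)$ if $i\ne0$, and $\Gamma(T,s)$ if $i=0$. If $\sigma$ returns its default value, it outputs a fixed element of $\mathcal Y$. By Lemma 2(a), the output has law $A(S_0)$.

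**Admissibility.** Fix $\mathcal D$ and let $I_{\mathcal D}=\{i:\mathbf E\,m_i(S)>0\}$. Every finite sum of these expectations is at most one, so $I_{\mathcal D}$ is countable. Hence
$$A^\circ(S)=A(S)-\sum_{i\in I_{\mathcal D}}A(S)_i$$
is a kernel. The total mass $\xi(S,S')$ of $A^\circ(S)\wedge A^\circ(S')$ is therefore measurable. It equals the size of the part of $R(S)\cap R(S')$ with indices outside $I_{\mathcal D}$.

Fix $S$. Only countably many $i\notin I_{\mathcal D}$ have $m_i(S)>0$, and for each of them $m_i(S')=0$ almost surely. Thus $\xi(S,S')=0$ for almost every $S'$. By Fubini's theorem, the measurable set
$$\{T:\xi(S_0,S_j)=0\text{ for all }j\ge1\}$$
has probability one. On this set, every non-null slice passed to $\sigma$ has its index in the fixed countable set $I_{\mathcal D}\cup\{0\}$. By Lemma 2(c), the algorithm is jointly measurable there.

**Replicability.** Let $T,T'$ be independent inputs, and write $R_j=R(S_j)$ and $R_j'=R(S_j')$. Put $K=C(T)\cap C(T')$ and $d=1-|K|=|R_0\setminus K|$. Then
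$$d\le|R_0\setminus R_0'|+\Big|(R_0\cap R_0')\setminus\bigcup_{j\ge1}R_j\Big|+\Big|(R_0\cap R_0')\setminus\bigcup_{j\ge1}R_j'\Big|.$$
The first term has expectation at most $\rho$. For the second term, consider the $k$ sets
$$(R_0\cap R_j)\setminus\Big(R_0'\cup\bigcup_{l\ne0,j}R_l\Big),\qquad j=1,\dots,k.$$
They are disjoint subsets of $R_0\setminus R_0'$. Exchanging $S_j$ with $S_0'$ shows that each has the same expected size as the second term. That expectation is therefore at most $\rho/k$. The third term is symmetric, so $\mathbf E\,d\le\rho_k$.

If both calls to $\sigma$ return the same point of $K$, the outputs agree. The function $x\mapsto4x/(1+x)$ is concave and increasing. So Lemma 2(b), Fubini's theorem and Jensen's inequality bound the disagreement probability by $4\rho_k/(1+\rho_k)$. The larger seed space of Lemma 2 gives the constant $2$ in the same way. ∎

### B.3 The Proof of Theorem 2

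Identify $\mathcal Y$ with a Borel subset of $[0,1]$ and put
$$R(S)=\{(y,s,u):s\in[0,1],\ 0<u<A(S)(\{y\})\}.$$
Output the first coordinate of $\sigma(R(S),r)$, which has law $A(S)$. The quantiles of $A(S)$ at rational levels are measurable in $S$ and include every atom. So the algorithm is Borel by Lemma 2(c). Now apply Lemma 2(b) with $K=R(S)\cap R(S')$, for which $d=d_{\rm TV}(A(S),A(S'))$, and use Jensen's inequality. ∎

### B.4 The Proof of Theorem 3

**The task.** For $x,y\in\mathbb R^{\mathbb N}$, let
$$\Delta(x,y)=\limsup_{k\to\infty}\Big(\frac1k\sum_{i\le k}(x_i-y_i)^2\Big)^{1/2}.$$
This quantity does not change when an element of $\ell_2$ is added to $x$ or to $y$. An instance is a distribution concentrated on $\{x:\|x-\theta\|_2\le1/2\}$ for some $\theta\in\mathbb R^{\mathbb N}$. An output $y$ is correct if $\Delta(\theta,y)\le1$. Correctness does not depend on the choice of $\theta$.

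**Upper bounds.** As in [KVYZ23], we use Gaussian noise. Let $A(x)$ be the law of $x$ plus independent standard Gaussians in all coordinates. By the strong law of large numbers, the output is almost surely correct. Passing to the limit from finitely many coordinates gives
$$d_{\rm TV}(A(x),A(x'))\le\|x-x'\|_2/\sqrt{2\pi}.$$
So the overlap on every instance is at least $1/2$. Part 1 follows from Theorems 7 and 4, whose stability guarantees hold for all inputs and distributions.

**Lower bound.** The category argument below is inspired by Hjorth's theory of turbulence [Hjo00]. A linear accumulation of replicability errors also drives the adaptive lower bound of [BBE+26]. We use no result from either work.

From now on, $\theta$ is random, with independent coordinates of density $e^{-|t|/10}/20$. It is independent of the seed $r$, which may come from any probability space. Let $V$ be the countable group of finitely supported rational sequences.

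**Lemma 3 (Small Shifts Destroy Agreement).** *Let $f(x,r)$ and $g(x,r)$ be jointly measurable maps into $\mathbb R^{\mathbb N}\cup\{\bot\}$. Suppose that $\Delta(x,g(x,r))\le1$ whenever $g(x,r)\ne\bot$. For every $\eta>0$, there is $v\in V$ with $\|v\|_2<\eta$ and*
$$\Pr[f(\theta,r)=g(\theta+v,r)\ne\bot]<\eta.$$

*Proof.* Let $T_i^t(\theta,r)=(\theta+te_i,r)$. For an event $B$, write $B^{i,t}=(T_i^t)^{-1}B$. Comparing densities gives
$$e^{-|t|/10}\Pr[B]\le\Pr[B^{i,t}]\le e^{|t|/10}\Pr[B].\tag{2}$$
Every event can be approximated in probability by events that depend on $r$ and on finitely many coordinates of $\theta$. Together with (2), this shows that for fixed $B$ and $t$,
$$\Pr[B\triangle B^{i,t}]\to0\quad\text{as }i\to\infty.\tag{3}$$

Fix a positive integer $m$ and put $\tau=1/m$. Define
$$E=\{f=g\ne\bot\},\qquad E_i=\{f=g\circ T_i^\tau\ne\bot\},\qquad B_i=E\cap\{g\ne g\circ T_i^\tau\}.$$

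*Step 1: a distant shift creates almost no new agreement.* Let $\pi_1,\pi_2,\dots$ be finite-valued Borel maps on the output space that successively refine each other and separate points. For every $k$,
$$E_i\subseteq\{f\ne\bot,\ \pi_kf=\pi_kg\}\cup\{\pi_kg\ne\pi_kg\circ T_i^\tau\}.$$
The first event on the right decreases to $E$ as $k\to\infty$. For fixed $k$, the probability of the second tends to zero as $i\to\infty$, by (3). Hence $\Pr[E_i\setminus E]\to0$. Since $B_i\subseteq E$ is disjoint from $E_i$,
$$\Pr[E_i]\le\Pr[E]-\Pr[B_i]+o(1).\tag{4}$$

*Step 2: some distant shifts destroy agreement.* Let $F_i=E\cap\{|g_i-\theta_i|\le2\}$, where $g_i$ is the $i$-th coordinate of $g$. On $E$ we have $\Delta(\theta,g)\le1$, so the indices with $|g_i-\theta_i|\le2$ have lower density at least $3/4$. Fatou's lemma gives $\limsup_i\Pr[F_i]\ge\frac34\Pr[E]$.

The union $F_i\cup F_i^{i,5}$ lies in $E\cup E^{i,5}$, which has probability $\Pr[E]+o(1)$ by (3). Using (2),
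$$\limsup_i\Pr[F_i\cap F_i^{i,5}]\ge\Big(\tfrac34(1+e^{-1/2})-1\Big)\Pr[E]\ge\tfrac15\Pr[E].$$

On $F_i\cap F_i^{i,5}$ we have $g\ne g\circ T_i^5$, because no number is within $2$ of both $\theta_i$ and $\theta_i+5$. So $g$ changes at one of the $5m$ intermediate steps of length $\tau$. It follows that
$$F_i\cap F_i^{i,5}\subseteq\bigcup_{s=0}^{5m-1}\Big(B_i^{i,s\tau}\cup(E\setminus E^{i,s\tau})\Big).$$
By (2) and (3), the right side has probability at most $5me^{1/2}\Pr[B_i]+o(1)$. Thus $\limsup_i\Pr[B_i]\ge\Pr[E]/(50m)$, and (4) gives
$$\liminf_i\Pr[E_i]\le\Big(1-\frac1{50m}\Big)\Pr[E].\tag{5}$$

*Step 3: iteration.* For $v\in V$, the map $g(\cdot+v,\cdot)$ also satisfies the hypothesis of the lemma. So we can apply (5) $N$ times in succession, each time choosing a new coordinate and allowing an additive error $\eta/(2N)$. This gives $v\in V$ with $\|v\|_2=\sqrt N/m$ and agreement probability at most $e^{-N/(50m)}+\eta/2$. Take $N=\lceil m^{3/2}\rceil$ and $m$ large. ∎

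Now let $A'$ be any $n$-sample Borel algorithm. For $w=(w_1,\dots,w_n)\in\ell_2^n$, define
$$f_w(x,r)=A'(x+w_1,\dots,x+w_n,r)$$
if this output is within $\Delta$-distance one of $x$, and $f_w(x,r)=\bot$ otherwise. Put
$$b(w,w')=\Pr_{\theta,r}[f_w(\theta,r)=f_{w'}(\theta,r)\ne\bot].$$
By Fubini's theorem, $b$ is a Borel function on the Polish space $(\ell_2)^{2n}$. Its restriction to some comeager set $\mathcal G$ is therefore continuous [Kec95, Theorem 8.38].

Write $w'+v$ for the tuple obtained by adding $v$ to each entry of $w'$. Then $f_{w'+v}(x,r)=f_{w'}(x+v,r)$. Since $V$ is countable, the set
$$\mathcal G_0=\{(w,w'):(w,w'+v)\in\mathcal G\text{ for all }v\in V\}$$
is comeager. For $(w,w')\in\mathcal G_0$, Lemma 3 gives $v_j\in V$ with $\|v_j\|_2\to0$ and $b(w,w'+v_j)\to0$. Continuity on $\mathcal G$ yields $b(w,w')=0$. So $b$ vanishes on $\mathcal G_0$.

Fix $M\ge2n$. Each choice of $2n$ distinct indices defines a continuous open projection $(\ell_2)^M\to(\ell_2)^{2n}$, under which the preimage of $\mathcal G_0$ is comeager. By Baire's theorem, there are $z_1,\dots,z_M$ of norm less than $1/2$ such that $b$ vanishes on every $2n$-tuple of them with distinct indices. Hence we can fix one value of $\theta$ for which each of the finitely many corresponding events has probability zero over $r$.

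Let $\mathcal D$ be the law of $\theta+z_J$, with $J$ uniform in $[M]$. This is an instance. Given that the $2n$ indices drawn in two executions are distinct, the probability that the outputs are equal and correct is zero. The indices collide with probability at most $2n^2/M$.

If $A'$ is $\rho$-replicable with failure probability $\beta$, we conclude that $1-\rho-\beta\le2n^2/M$. Since $M$ is arbitrary, $\rho+\beta\ge1$. ∎

## C TV Indistinguishability and Differential Privacy

From here on, $\bot$ is an extra output that counts as a failure. It can afterwards be replaced by any fixed element of $\mathcal Y$.

### C.1 The Proof of Theorem 4

Put $\varepsilon_0=\varepsilon/2$ and $w=\gamma\beta'/32$. Choose an even $k=O\big(\frac1{\gamma\varepsilon}\log\frac2{\gamma\beta'\delta}\big)$ such that $e^{-\gamma k/16}\le\beta'/4$ and, with $t=\gamma k/4$,
$$\kappa:=e^{-\varepsilon_0(t-1)}\le\delta w/3.$$
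Let $P_1,\dots,P_k$ be the distributions produced by $A$ on $k$ disjoint blocks, with densities $p_j$ relative to a common measure $\mu$. Define
$$c(y,u)=\#\{j:u<p_j(y)\},\qquad\psi(c)=\frac{e^{\varepsilon_0\min(c,t)}-1}{e^{\varepsilon_0t}-1},\qquad\nu(dy)=\Big(\int_0^\infty\psi(c(y,u))\,du\Big)\mu(dy).$$

For part 1, let $\varphi\equiv1$. For part 2, take $m$ further examples and let
$$\varphi(h)=\exp\big(-\varepsilon_0m\,(\widehat{\rm err}(h)-\alpha-\alpha'/3)_+\big),$$
where $\widehat{\rm err}$ is the empirical error on those examples. The mechanism samples from $Q/|Q|$, where $Q=\varphi\nu+w\delta_\bot$ and $|Q|$ is its total mass.

**Privacy Guarantee.** For $c\ge1$,
$$\psi(c)\le e^{\varepsilon_0}\psi(c-1)+\frac{e^{\varepsilon_0}-1}{e^{\varepsilon_0t}-1}\le e^{\varepsilon_0}\psi(c-1)+\kappa.$$
Suppose block $j$ changes, and use one dominating measure for both inputs. The count $c$ drops by at most one, and it drops only where $u<p_j(y)$. Hence $\nu\le e^{\varepsilon_0}\nu'+\kappa P_j$. If instead one of the $m$ further examples changes, then $\varphi\le e^{\varepsilon_0}\varphi'$.

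In both cases, $Q(E)\le e^{\varepsilon_0}Q'(E)+\kappa$ for all $E$, and the same holds with $Q$ and $Q'$ exchanged. Since $|Q|\ge w$, we get $|Q'|/|Q|\le e^{\varepsilon_0}+\kappa/w$. Therefore
$$\frac{Q(E)}{|Q|}\le e^{\varepsilon_0}\Big(e^{\varepsilon_0}+\frac\kappa w\Big)\frac{Q'(E)}{|Q'|}+\frac\kappa w\le e^\varepsilon\frac{Q'(E)}{|Q'|}+\delta.$$

**Performance Guarantee.** Convexity gives $\psi(c)\le c/t$, so
$$\nu\le\frac4\gamma\cdot\frac1k\sum_jP_j.\tag{6}$$
By Lemma 1, $U\ge\gamma/2$ except with probability $\beta'/4$. On this event, with $G=G_{\mathcal D}$,
$$\int_G\int_0^\infty c(c-1)\,du\,d\mu=k(k-1)U\ge k(k-1)\gamma/2.$$
The points with $c<t$ contribute at most $(t-1)k\le k(k-1)\gamma/4$. The integrand is at most $k(k-1)$. So the points with $y\in G$ and $c\ge t$ have measure at least $\gamma/4$, and hence $\nu(G)\ge\gamma/4$.

In part 1, (6) now bounds the failure probability by
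$$\frac{\beta'}4+\frac4\gamma\Big(w+\frac{4\beta}\gamma\Big)\le\beta'+\frac{16\beta}{\gamma^2}.$$

In part 2, put $\xi=e^{-2m\alpha'^2/9}+e^{-\varepsilon_0m\alpha'/3}$. By Hoeffding's inequality, every $h\in G$ has $\Pr[\varphi(h)<1]\le\xi$, and every $h$ with error above $\alpha+\alpha'$ has $\mathbf E\,\varphi(h)\le\xi$. Since $\varphi$ is independent of $\nu$, Markov's inequality gives $\int_G\varphi\,d\nu\ge\nu(G)/2$ except with probability $2\xi$. By (6), the failure probability is at most
$$\frac{\beta'}4+2\xi+\frac8\gamma\Big(w+\frac{4\xi}\gamma\Big).$$
This is at most $\beta'$ once $\xi\le\gamma^2\beta'/68$, which holds for $m$ of the stated order. ∎

### C.2 The Proof of Theorem 5

Let $B$ be the subsampled rule, and put $q=n/N$ and $\lambda=q(e^\varepsilon-1)\le2q\varepsilon$. By privacy amplification for sampling without replacement [BBG18], $B$ is $(\log(1+\lambda),q\delta)$-DP.

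For numbers $p\ge p'\ge0$,
$$(\sqrt p-\sqrt{p'})^2\le\lambda^2p'/4+\big(p-(1+\lambda)p'\big)_+.$$
Indeed, the first term suffices when $p\le(1+\lambda)p'$, and the derivative of the left side in $p$ is at most one.

Fix a finite Borel partition of $\mathcal Y$. Summing over its cells $E$, we get for neighboring samples $S,\tilde S$ that
$$\sum_E\Big(\sqrt{B(S)(E)}-\sqrt{B(\tilde S)(E)}\Big)^2\le q^2\varepsilon^2+2q\delta.$$

The Efron–Stein inequality [BLM13, Theorem 3.1] states that $\mathbf E(F(S)-F(S'))^2\le\sum_j\mathbf E(F(S)-F(S^{(j)}))^2$. Here $S'$ is an independent sample, and $S^{(j)}$ is $S$ with its $j$-th example redrawn. Applying it to each $F(S)=\sqrt{B(S)(E)}$ and summing gives
$$\mathbf E\sum_E\Big(\sqrt{B(S)(E)}-\sqrt{B(S')(E)}\Big)^2\le n^2\varepsilon^2/N+2n\delta.$$
So the expected TV distance on the partition is at most the square root of the right side. Take refining partitions that generate the Borel sets, and apply monotone convergence. ∎

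### C.3 The Proof of Theorem 6

Condition 2 clearly implies condition 1. It implies 3 by Theorem 1, and 4 by Theorem 4. Condition 3 implies 2 because a shared seed is a coupling. Condition 4 implies 2 by Theorem 5, since $n\delta$ can be made arbitrarily small.

By [ALMM19], a $(1/16,1/16)$-accurate $(0.1,O(1/(n^2\log n)))$-DP learner exists only if the Littlestone dimension is finite. Condition 4 supplies such a learner.

It remains to show that 1 implies 2. By Theorem 8, it is enough to find a learner whose overlap is bounded away from zero at some error level below $1/2$. If $\rho+\beta<1$, the given $n$-sample learner $A$ has overlap at least $1-\rho-\beta$.

**The case $\rho+\beta=1$.** Fix $x_0\in\mathcal X$, and put $\lambda=1/2-\alpha$ and $p=\lambda^n$. Let $\mathcal D$ be realized by $h^*$, and let $z=(x_0,h^*(x_0))$. Then $\mathcal D_1=(1-\lambda)\mathcal D+\lambda\delta_z$ is also realizable.

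Let $G$ be the set of hypotheses with $\mathcal D_1$-error at most $\alpha$. Let $\omega$ be the overlap of $A$ on $\mathcal D_1$, and let $a=A(z,\dots,z)(G)$. A sample from $\mathcal D_1^n$ equals $(z,\dots,z)$ with probability at least $p$, so $\omega\ge p^2a$.

For independent $S,S'\sim\mathcal D_1^n$, write $X=A(S)(G^c)$ and $X'=A(S')(G^c)$. Then
$$1-\rho\le\omega+\mathbf E\min(X,X')=\omega+\mathbf EX-\mathbf E(X-X')_+\le\omega+\beta-p(1-a-\beta).$$
Thus $\omega\ge p(\rho-a)$. The two lower bounds together give $\omega\ge p^2\rho/2$.

Consider the learner that draws a uniform label $b$, replaces each example independently by $(x_0,b)$ with probability $\lambda$, and runs $A$. With probability $1/2$ it feeds $A$ a sample from $\mathcal D_1^n$. Since $(P,Q)\mapsto(P\wedge Q)(G)$ is concave, its overlap on $G$ is at least $p^2\rho/4$. Every hypothesis in $G$ has $\mathcal D$-error at most $\alpha/(1-\lambda)<1/2$, as required.

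**The case $\rho+\beta>1$.** We use the example from [KKMV23] with thresholds on $[0,1]$, which have infinite Littlestone dimension. With probability $1-\rho$, output a fixed classifier. Otherwise run an $(\alpha,\rho+\beta-1)$-accurate learner. This rule is $\rho$-TV indistinguishable and $(\alpha,\beta)$-accurate. ∎

## D Amplification and Boosting

### D.1 The Proof of Theorem 7

Let $P_1,\dots,P_k$ be the measures produced on $k$ disjoint blocks, with densities $p_j$ relative to $\mu$. With norms taken in $L^2(\mu)$, put
$$u=\frac1k\sum_j\sqrt{p_j},\qquad s=\big(\sqrt{\gamma/2}-\|u\|\big)_+,\qquad B(S)=\frac{u^2\mu+s^2\delta_\bot}{\|u\|^2+s^2}.$$

Compare two executions using a common $\mu$. The map $u\mapsto(u,s)$ is $\sqrt2$-Lipschitz, and $\|(u,s)\|\ge(\|u\|+s)/\sqrt2\ge\sqrt\gamma/2$. On vectors of norm at least $\sqrt\gamma/2$, normalization is $2/\sqrt\gamma$-Lipschitz, because it is a rescaled projection onto a ball. Hence
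$$d_{\rm H}^2(B(S),B(S'))\le\frac8\gamma\|u-u'\|^2.$$
Write $u-u'=\frac1k\sum_jd_j$, where $d_j=\sqrt{p_j}-\sqrt{p_j'}$. We have $\|d_j\|^2\le2$. For $i\ne j$, exchanging the two $j$-th blocks shows that $\mathbf E\langle d_i,d_j\rangle=0$. So $\mathbf E\|u-u'\|^2\le2/k$, which proves the first claim.

For accuracy, note that $k^2\|u\|^2\ge\sum_{i,j}(P_i\wedge P_j)(G_{\mathcal D})\ge k^2U$. The last step holds because each diagonal term is the largest in its row. When $U\ge\gamma/2$, we therefore have $s=0$, and Cauchy–Schwarz gives $B(S)\le\frac2\gamma\cdot\frac1k\sum_jP_j$. Lemma 1 completes the proof. ∎

### D.2 The Proof of Corollary 2

Put $a_j=n_j/\sum_ln_l$ and $L=144/\rho^2+\log(1/\beta')$. Apply Theorem 7 to the $j$-th rule with $\gamma=1/2$ and with $k_j$ the least even integer that is at least $32L/a_j$. Run all the amplified rules on one sample of size $O(L\sum_jn_j)$, and take the product of their output distributions.

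Squared Hellinger distance is subadditive over products. So the product rule has expected squared Hellinger distance at most $\sum_ja_j/L=1/L$, and it is $\rho/12$-TV indistinguishable. Since $e^{-L/a_j}\le a_je^{-L}$, it fails with probability at most $e^{-L}+4\sum_j\beta_j$. Now apply Theorem 1. ∎

### D.3 The Proof of Theorem 8

**A reliable weak learner.** Give the learner $m$ extra examples, and remove from its output measure all hypotheses whose empirical error on them exceeds $1/2-3\zeta/2$. Put $\xi=e^{-m\zeta^2/2}$. By Hoeffding's inequality, the overlap remains at least $(1-2\xi)\gamma$, and the expected mass of hypotheses with error above $1/2-\zeta$ is at most $\xi$.

For any $\rho_1,\beta_1$, Theorem 7 now gives a $(1/2-\zeta,\beta_1)$-accurate $\rho_1$-TV indistinguishable learner $B$. Its sample size is $n_1=n\cdot\operatorname{poly}(1/\gamma,1/\zeta,1/\rho_1,\log(1/\beta_1))$.

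**The algorithm.** We boost by filtering, as in [ILPS22, KKMV23], with the weights of [DW00]. Use labels $\pm1$. Put $M(z)=\min(1,e^{-z})$, $F_0=0$ and $T=\lfloor8/(\alpha'\zeta^2)\rfloor+1$. Round $t\le T$ has three steps.

1. Draw $N\ge4n_1/\alpha'$ fresh examples, and keep each $(x,y)$ with probability $M(yF_{t-1}(x))$. Let $\hat w_t$ be the fraction kept, and let $w_t$ be its expectation given the earlier rounds.
2. Continue with probability $\chi=\min\{1,(4\hat w_t/\alpha'-1)_+\}$. Otherwise stop and output $\operatorname{sign}F_{t-1}$.
3. Run $B$ on the first $n_1$ kept examples to get $h_t$, and set $F_t=F_{t-1}+\zeta h_t$.

If the algorithm never stops, it outputs a fixed classifier.

**Indistinguishability.** Fix the history before round $t$. By convexity of TV distance, we may treat the filtering coins as part of the sample. Given which positions are kept, the kept examples are i.i.d. from the reweighted distribution.

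The outcomes of the round in two executions are at TV distance at most
$$|\chi-\chi'|+\min(\chi,\chi')\,d_{\rm TV}(B(S),B(S')),$$
where $S,S'$ are the samples passed to $B$. The expectation of this quantity is at most $3/(\alpha'\sqrt N)+\rho_1$. The examples of each round are independent of the history. So coupling the two executions round by round bounds the total expected TV distance by $T\big(3/(\alpha'\sqrt N)+\rho_1\big)$.

**Accuracy.** Each reweighted distribution is realizable. Except with probability $T(\beta_1+2e^{-N\alpha'^2/32})$, every $|\hat w_t-w_t|$ is at most $\alpha'/8$, and every $h_t$ has reweighted error at most $1/2-\zeta$. Assume that this holds.

If round $t$ stops, the output has error at most $w_t\le\alpha'$. If it continues, then $w_t\ge\alpha'/8$. The potential $\Phi(z)=\int_z^\infty M$ satisfies $\Phi(z+a)\le\Phi(z)-aM(z)+a^2M(z)$ for $|a|\le1/2$. So in a round that continues, $\mathbf E_{\mathcal D}\Phi(yF_t(x))$ drops by at least
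$$w_t(2\zeta^2-\zeta^2)\ge\alpha'\zeta^2/8.$$
The potential starts at $1$ and is nonnegative, so the algorithm stops within $T$ rounds.

Taking $\rho_1=\rho'/(2T)$, $\beta_1=\beta'/(2T)$ and $N=O\big(n_1/\alpha'+(T^2/\rho'^2+\log(T/\beta'))/\alpha'^2\big)$ completes the proof. ∎
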